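# Efficient regression and classification under convex loss functions with one or more copies of the parameter

Claude

*Autonomous unpublished manuscript*

Penalized Bregman divergence estimators have the oracle property in high dimensions when the loss is convex, and they are efficient when the loss satisfies the generalized Bartlett identity. For many links and variance functions, no loss meets both requirements. We determine the cost of this conflict. Among all convex Fisher consistent M-estimators, we find in closed form the largest efficiency that can be guaranteed for every design, and a Bregman divergence that attains it. We then allow the loss to be jointly convex in several copies of the parameter. When the linear predictor is bounded, two copies remove the cost: a single weighted $L_1$ penalized convex program has the oracle property with the efficient covariance. For binary responses with an unrestricted linear predictor, we find the best guaranteed efficiency for every number of copies, and show that two are as good as any larger number. For Student $t$ links it is zero with one copy and one with two. For logistic regression with randomly flipped labels it is zero for every number of copies.

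**Keywords and phrases:** Asymptotic efficiency, Bregman divergence, Convex loss, Label noise, Oracle property, Weighted $L_1$ penalty.

## 1. INTRODUCTION

Convexity makes a penalized estimator computable and lets its theory apply to a global minimizer. The weighted $L_1$ penalty of Zou (2006) delivers the oracle property while keeping the criterion convex. Zhang et al. (2010) combined it with Bregman divergence, and Jiang and Zhang (2013) allowed the dimension to grow nearly exponentially, provided that the divergence is convex in the linear predictor. They also noted that the asymptotic covariance is smallest under the generalized Bartlett identity, which singles out the quasi-likelihood (McCullagh, 1983).

However, the negative quasi-likelihood need not be convex. It is convex for canonical links, and for the probit and complementary log-log links (Pratt, 1981). It is not convex for the Cauchy link, for logistic regression with mislabeled responses, or for inverse Gaussian regression with the log link. A convex substitute always exists, namely the matching loss of Auer et al. (1996); see Lin et al. (2026) for a recent treatment of choice models. For binary responses, Reid and Williamson (2010) described all convex proper losses for a given link. These descriptions do not say how much efficiency the best substitute loses.

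For linear regression with independent errors, Feng et al. (2024) identified the best convex function of the residual. Its efficiency is about 0.878 for Cauchy errors, whatever the design. Taheri et al. (2020) optimized the convex loss for binary models with Gaussian covariates and dimension proportional to the sample size. In the models of Jiang and Zhang (2013) the design is arbitrary, and the efficiency of a loss depends on it.

We therefore ask what efficiency a fixed convex loss can guarantee for all designs. We first give the exact answer when the loss is a function of one parameter vector. We then show that this is not the limit of convex M-estimation, because a loss that is jointly convex in two parameter vectors can be fully efficient. For binary responses we characterize when this is possible on the whole real line, and prove that further copies do not raise the best guarantee.

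Section 2 treats one copy. Section 3 constructs the two-copy loss and establishes its oracle property. Section 4 treats any number of copies in binary classification, and Section 5 evaluates the results for specific models. Conditions and proofs are collected in the Appendix.

## 2. EFFICIENCY UNDER CONVEX LOSS FUNCTIONS

### 2.1 Convex Bregman divergence

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\ldots,X_p)^T$ and $Y$ has range $\mathcal Y$. We assume that

$$E(Y\mid \mathbf X)=m(\theta),\qquad \operatorname{var}(Y\mid \mathbf X)=V(\theta),\qquad \theta=\mathbf X^T\boldsymbol\beta_0\in J. \tag{1}$$

The inverse link $m$, the variance function $V$ and the interval $J\subseteq\mathbb R$ are known.

A Bregman divergence with concave generator $q$ has derivative

$$\psi_g(y,\theta)=\{m(\theta)-y\}g(\theta),\qquad g=-q''(m)\,m',$$

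with respect to $\theta$. We call $g$ its *multiplier*. Up to a term free of $\theta$, the loss is $f_g(y,\theta)=\int_0^\theta\psi_g(y,t)\,dt$. We write $\psi_g'=\partial\psi_g/\partial\theta$. The sandwich covariance of the loss is $\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}$, where

$$\mathbf H=E(m'g\,\mathbf X\mathbf X^T),\qquad \boldsymbol\Omega=E(Vg^2\,\mathbf X\mathbf X^T). \tag{2}$$

The Bartlett identity corresponds to $g_*=m'/V$. It gives the smallest covariance $\mathbf I^{-1}$, where

$$\mathbf I=E(\iota\,\mathbf X\mathbf X^T),\qquad \iota=m'g_*.$$

Let $\mathcal C$ be the set of positive continuous $g$ for which $f_g(y,\cdot)$ is convex for every $y\in\mathcal Y$. Put $A=m-\inf\mathcal Y$ and $B=\sup\mathcal Y-m$, replacing either by the constant 1 if it is infinite. Since $\psi_g$ is affine in $y$, only the two ends of $\mathcal Y$ matter, and

$$g\in\mathcal C\iff Ag\text{ is nondecreasing and }Bg\text{ is nonincreasing}. \tag{3}$$

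For binary responses, this is the characterization of Reid and Williamson (2010). Define

$$P=\log(Ag_*),\qquad N=-\log(Bg_*).$$

The efficient loss is convex exactly when $P$ and $N$ are both nondecreasing. We measure the failure of this property by

$$\Delta_1=\sup\big\{\max[P(\theta_1)-P(\theta_2),\,N(\theta_1)-N(\theta_2)]:\ \theta_1\le\theta_2\text{ in }J\big\}.$$

### 2.2 Exact cost of convexity

We compare all finite losses $L(\mathbf x,y,\boldsymbol\beta)$ that are convex in $\boldsymbol\beta\in\mathbb R^{p+1}$ and *Fisher consistent* for the mean model. This means that, for every $\mathbf x$ and $\boldsymbol\beta$, the vector $\boldsymbol\beta$ minimizes $EL(\mathbf x,Y,\cdot)$ whenever $Y$ has a finitely supported law on $\mathcal Y$ with mean $m(\mathbf x^T\boldsymbol\beta)$. The loss may depend on $\mathbf x$ in any way, and no smoothness is assumed. By Lemma 1, its sandwich covariance $\boldsymbol\Sigma_L$ is given by (2) with a multiplier that depends on $\mathbf x$.

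In this section and in Section 4, $p\ge2$ is fixed. A *design* consists of a finitely supported law of $\mathbf X$ with $E(\mathbf X\mathbf X^T)$ nonsingular, and a vector $\boldsymbol\beta_0$ with $\mathbf X^T\boldsymbol\beta_0\in J$. For such designs, the sandwich is the asymptotic covariance of the convex M-estimator whenever $\mathbf H$ is nonsingular (Niemiro, 1992). The *guaranteed efficiency* of $L$ is

$$\operatorname{Eff}(L)=\inf_{\text{designs}}\ \inf_{\mathbf c\ne\mathbf 0}\ \frac{\mathbf c^T\mathbf I^{-1}\mathbf c}{\mathbf c^T\boldsymbol\Sigma_L\mathbf c}. \tag{4}$$

The ratio is taken to be zero if $\mathbf H$ is singular, and we set $\operatorname{sech}(\infty)=0$.

**Theorem 1.** *Assume Condition 1. Every convex Fisher consistent loss satisfies*

$$\operatorname{Eff}(L)\le\operatorname{sech}^2(\Delta_1/2).$$

*If $\Delta_1<\infty$, equality holds for the convex Bregman divergence with multiplier*

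$$g^\circ(\theta)=\sup_{t\in J}\ g_*(t)\min\Big\{\frac{A(t)}{A(\theta)},\frac{B(t)}{B(\theta)}\Big\}. \tag{5}$$

*The same value is the supremum of the guaranteed efficiency over smooth multipliers with $\psi_g'>0$.*

Three comments are in order.

First, the last sentence of the theorem concerns the class in Condition 1 of Jiang and Zhang (2013). Thus their convexity condition costs exactly the factor $\operatorname{sech}^2(\Delta_1/2)$, and their restriction to Bregman divergence costs nothing more.

Second, for a binary response, $e^P=m'/(1-m)$ is the hazard rate of the link and $e^{-N}=m'/m$ is its reversed hazard rate. If $R$ is the largest factor by which the former falls or the latter rises on $J$, the best guarantee is $4R/(1+R)^2$.

Last, the constant $4R/(1+R)^2$ is that of the Kantorovich inequality, long used to bound the inefficiency of least squares (see Bloomfield and Watson, 1975). Formula (5) is an envelope of the type introduced by McShane (1934). The theorem identifies the value of $R$ that convexity forces.

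## 3. REGRESSION WITH TWO COPIES OF THE PARAMETER

### 3.1 A jointly convex loss

Let $\mathbf 1=(1,\ldots,1)^T\in\mathbb R^k$. A *$k$-copy loss* is a finite function $\rho(y,\mathbf u)$ on $\mathcal Y\times\mathbb R^k$ with the following properties.

- For every $y$, it is convex in $\mathbf u$ and smooth near the diagonal $\{\theta\mathbf 1:\theta\in\mathbb R\}$.
- It is Fisher consistent: $E\nabla\rho(Y,\theta\mathbf 1)=\mathbf 0$ for every finitely supported law with mean $m(\theta)$.
- Under model (1), $\mathbf M=E\{\nabla^2\rho(Y,\theta\mathbf 1)\mid\mathbf X\}$ is positive definite.

We minimize $\sum_i\rho(Y_i,\mathbf X_i^T\boldsymbol\beta^{(1)},\ldots,\mathbf X_i^T\boldsymbol\beta^{(k)})$ and report the last copy. Reporting a fixed affine combination of the copies is no more general, by a linear change of variables. We define $\operatorname{Eff}(\rho)$ by (4), using the last diagonal block of the joint sandwich covariance.

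For smooth functions $g$, $\omega$ and $\kappa\ge0$, let

$$\rho(y,u,v)=\sup_{t\in\mathbb R}\Big[f_g(y,t)+\psi_g(y,t)(u-t)+\psi_\omega(y,t)(v-u)+\chi\{\kappa(t),v-u\}\Big], \tag{6}$$

where $\chi(\kappa,h)=\kappa h^2/(1+\sqrt{1+\kappa^2h^2})$. The function $\chi$ is convex in $h$, lies between $0$ and $|h|$, and has second derivative $\kappa$ at $h=0$. Hence (6) is jointly convex in $(u,v)$, even if $f_\omega$ is not convex. We choose

$$\kappa(\theta)=m'(\theta)\omega(\theta)-E\Big\{\frac{\psi_\omega'(Y,\theta)^2}{\psi_g'(Y,\theta)}\ \Big|\ \theta\Big\}, \tag{7}$$

which requires $f_g$ to have enough curvature for (7) to be nonnegative. Lemma 3 shows that the second copy then has exactly the sandwich covariance of $f_\omega$.

The first copy acts as a pilot estimator, and the second as a scoring step from it, as in one-step estimation (Bickel, 1975). The curvature of the pilot loss absorbs the nonconvex dependence of the step on the pilot. Taking a supremum of tangent functions is a standard device for convex extension (see Azagra and Mudarra, 2017).

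When $J$ is compact, the construction always succeeds. Take a smooth compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ on $J$, and set

$$\omega=\zeta^2g_*,\qquad g\equiv K. \tag{8}$$

Then (7) becomes

$$\kappa=\zeta^2\Big[m'g_*-\frac{(m'\zeta g_*)^2+V(2\zeta'g_*+\zeta g_*')^2}{Km'}\Big].$$

We fix a constant $K>\max\omega$ large enough that $\kappa\ge0$. The resulting loss does not depend on the data, the design, $n$ or $p$.

### 3.2 Efficient oracle property

Now let $p$ depend on $n$. Suppose that $\beta_{0,1},\ldots,\beta_{0,s}$ are the nonzero slopes, with $1\le s<p$. The superscript (I) denotes restriction to these coordinates and the intercept, and $\mathbf I_n=E(\iota\,\mathbf X^{(\mathrm I)}\mathbf X^{(\mathrm I)T})$. With $\rho$ given by (6)–(8), consider the convex criterion

$$\ell_n(\boldsymbol\alpha,\boldsymbol\beta)=\frac1n\sum_{i=1}^n\rho(Y_i,\mathbf X_i^T\boldsymbol\alpha,\mathbf X_i^T\boldsymbol\beta)+\lambda_n\sum_{j=1}^pw_j(|\alpha_j|+|\beta_j|). \tag{9}$$

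The weights $w_j\in[0,\infty]$ may depend on the data, with the convention $0\cdot\infty=0$. Write $w^{(\mathrm I)}_{\max}=\max_{j\le s}w_j$, $w^{(\mathrm{II})}_{\min}=\min_{j>s}w_j$ and $\mathbf W=\operatorname{diag}(0,w_1,\ldots,w_s)$.

**Theorem 2.** *Assume Conditions 1–4, $s^4=O(n)$ and $\log p=O(n)$. Suppose that*

$$\lambda_nw^{(\mathrm I)}_{\max}=O_P(n^{-1/2}),\qquad \frac{s+\log p}{n(\lambda_nw^{(\mathrm{II})}_{\min})^2}=o_P(1).$$

*Then* (9) *has a global minimizer with probability tending to one, and any choice $(\widehat{\boldsymbol\alpha},\widehat{\boldsymbol\beta})$ of global minimizer satisfies the following.*

(1) *With probability tending to one, $\operatorname{sign}(\widehat\beta_j)=\operatorname{sign}(\beta_{0,j})$ for all $j=1,\ldots,p$.*

(2) *For any deterministic unit vectors $\mathbf c_n\in\mathbb R^{s+1}$,*

$$\sqrt n\,\mathbf c_n^T\mathbf I_n^{-1/2}\big[\mathbf I_n(\widehat{\boldsymbol\beta}^{(\mathrm I)}-\boldsymbol\beta_0^{(\mathrm I)})+\lambda_n\mathbf W\operatorname{sign}(\boldsymbol\beta_0^{(\mathrm I)})\big]\xrightarrow{\mathcal L}N(0,1).$$

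### 3.3 Comparison with previous results

First, Theorem 2 has the form of Theorem 1 in Jiang and Zhang (2013), with both $\mathbf H$ and $\boldsymbol\Omega$ replaced by $\mathbf I_n$. By our Theorem 1, no convex loss in one copy achieves this for all designs when $\Delta_1>0$. Their Conditions 2 and 3 already confine $\theta$ to a compact interval. Our conditions on the weights follow from theirs, taken with their design-free requirement $(w^{(\mathrm{II})}_{\min})^{-1}=o_P(\lambda_n\sqrt n/s)$.

Second, we use more information than they do: $J$ and $V$, including its scale, must be known. If either is misspecified, the loss remains convex and Fisher consistent, but it need not be efficient. For binary responses, $V$ is determined by $m$. Feng et al. (2024) learn an unknown error density in a different model, so neither their result nor ours contains the other.

Last, efficiency can also be reached by using a pilot estimator to start a nonconvex optimization (see Loh, 2017) or to reweight a second fit. Theorem 2 reaches it with the global minimizer of one convex loss fixed in advance. The next section shows that this is not always possible when $J$ is unbounded.

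## 4. APPLICATION TO CLASSIFICATION

Let $\mathcal Y=\{0,1\}$, $V=m(1-m)$ and $J=\mathbb R$. On the whole line, a convex pilot loss has only a limited supply of curvature, because its two branches are tied together by (3). For a positive smooth multiplier $\omega$, define

$$D_0=\frac{(1-m)\{(m\omega)'\}^2}{m'\omega},\qquad D_1=\frac{m\,[\{(1-m)\omega\}']^2}{m'\omega}.$$

These measure the curvature that $\omega$ demands from the two branches. We call $\omega$ *liftable* if

$$\int_{-\infty}^0D_0+\int_0^\infty D_1<\infty\qquad\text{and}\qquad\sup_\theta\frac{(1-m)D_0+mD_1}{g_*}<\infty. \tag{10}$$

For $\omega=g_*$, the demands are $D_0=mP'^2$ and $D_1=(1-m)N'^2$. Let

$$\Delta_2=\inf_{\omega\text{ liftable}}\ \log\frac{\sup_\theta(\omega/g_*)}{\inf_\theta(\omega/g_*)}.$$

**Theorem 3.** *Assume Condition 1, with a binary response and $J=\mathbb R$.*

(1) *For every $k\ge2$, the supremum of $\operatorname{Eff}(\rho)$ over $k$-copy losses is $\operatorname{sech}^2(\Delta_2/2)$.*

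(2) *A $k$-copy loss with $\operatorname{Eff}(\rho)=1$ exists for some $k$ if and only if $g_*$ is liftable. In that case one exists with $k=2$, of the form* (6).

Thus the number of copies needed for full efficiency is one, two or infinite. The difficulty in part (1) is that a $k$-copy estimator can combine its $k$ scores differently for different designs. We use a minimax argument to show that this flexibility does not improve the guarantee.

The following corollary covers labels that are flipped at random.

**Corollary 1.** *In the setting of Theorem 3, suppose that $m$ is bounded away from $0$ and $1$, and that $\liminf_{|\theta|\to\infty}\theta^2m'(\theta)=0$. Then $\operatorname{Eff}(\rho)=0$ for every $k$ and every $k$-copy loss.*

Long and Servedio (2010) showed that label noise can make convex potential minimizers misclassify. In Corollary 1 the noise rate is known and every loss considered is consistent. What fails is efficiency, and auxiliary copies cannot restore it.

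Unlike Theorem 1, Theorem 3 concerns losses that depend on the covariates only through linear predictors and are smooth near the diagonal. We make no claim about other convex programs.

## 5. EXAMPLES

All values below come from the formulas above, without simulation. They are worst cases over designs, and a particular design may lose less.

### 5.1 Bounded linear predictors

For a positive response with the log link and $V=m^\nu$, we have $P=(2-\nu)\theta$ and $N=(\nu-1)\theta$. Hence $\Delta_1$ is the length of $J$ times the distance from $\nu$ to $[1,2]$.

For the Cauchy link, $e^P=(\sin^2z)/z$ with $z=\pi(1-m)$. This is unimodal with maximum $0.7246$. For the logit link with 10% of labels flipped, $e^P=8z(1-z)/(1+8z)$ with $z=1/(1+e^\theta)$. This is unimodal with maximum $1/2$. In both cases $N(\theta)=-P(-\theta)$. Table 1 follows.

*Table 1. Best guaranteed efficiency for compact $J$*

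| Model | Range | $e^{\Delta_1}$ | One copy | Two copies |
|---|---|---|---|---|
| Log link, $V=m^3$ | means vary 10-fold | 10 | 0.33 | 1 |
| Log link, $V=m^3$ | means vary 100-fold | 100 | 0.04 | 1 |
| Cauchy link | $0.05\le m\le0.95$ | 4.65 | 0.58 | 1 |
| Cauchy link | $0.01\le m\le0.99$ | 23.1 | 0.16 | 1 |
| Logit link, 10% flips | $-5\le\theta\le5$ | 9.90 | 0.33 | 1 |

### 5.2 Unrestricted linear predictors

Let $m=\epsilon+(1-2\epsilon)m_0$, where $m_0$ is a distribution function and $0\le\epsilon<1/2$ is the flip probability. If $m_0$ is Student's $t_\nu$, then $P'$ and $N'$ are $O(1/|\theta|)$, so the integrals in (10) converge for $\omega=g_*$.

In the tails, $g_*$ has order $|\theta|^{-1}$ if $\epsilon=0$ and order $|\theta|^{-\nu-1}$ if $\epsilon>0$. Hence $g_*$ is liftable if $\epsilon=0$ or $\nu\le1$. In the remaining cases Corollary 1 applies, as it does for flipped logit and probit links. In the last three rows of Table 2, the hazard rate tends to zero as $\theta\to\infty$, so $\Delta_1=\infty$.

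*Table 2. Best guaranteed efficiency for $J=\mathbb R$*

| Link | One copy | $k\ge2$ copies |
|---|---|---|
| Logit, probit, complementary log-log | 1 | 1 |
| $t_\nu$, any $\nu>0$ | 0 | 1 |
| $t_\nu$ with $\nu\le1$, flipped labels | 0 | 1 |
| Logit, probit, or $t_\nu$ with $\nu>1$, flipped labels | 0 | 0 |

With flipped labels, the Cauchy tail is the exact boundary within the $t$ family.

## APPENDIX A. CONDITIONS

Smooth means infinitely differentiable. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes a finite constant that may change between occurrences and does not depend on $n$.

**Condition 1.** The functions $m:\mathbb R\to(\inf\mathcal Y,\sup\mathcal Y)$ and $V:\mathbb R\to(0,\infty)$ are smooth, and $m'>0$.

**Condition 2.** The interval $J$ is fixed and compact, and $\sqrt{n/s}\,\min_{1\le j\le s}|\beta_{0,j}|\to\infty$.

**Condition 3.** We have $\max_j|X_j|\le C$ almost surely, and $E\exp(|Y|/C)\le2$.

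**Condition 4.** The eigenvalues of $\mathbf S=E(\mathbf X^{(\mathrm I)}\mathbf X^{(\mathrm I)T})$ are bounded away from zero.

## APPENDIX B. SOME TECHNICAL LEMMAS

### B.1 Lemma 1

This is a version, for losses convex in $\boldsymbol\beta$, of Savage's (1971) characterization of the losses that elicit a mean.

**Lemma 1.** *If $L$ is convex and Fisher consistent, then for every $\mathbf x$ there is $g_{\mathbf x}\in\mathcal C\cup\{0\}$ such that $L(\mathbf x,y,\boldsymbol\beta)-f_{g_{\mathbf x}}(y,\mathbf x^T\boldsymbol\beta)$ does not depend on $\boldsymbol\beta$.*

*Proof.* Fix $\mathbf x$, and use linear coordinates $(\theta,\boldsymbol\gamma)$ for $\boldsymbol\beta$ with $\theta=\mathbf x^T\boldsymbol\beta$. Take $y_1<y_2$ in $\mathcal Y$ such that $U=\{\theta:y_1<m(\theta)<y_2\}$ is nonempty. Every $y\in\mathcal Y$ belongs to such a pair. For $t\in U$, the function

$$\{y_2-m(t)\}L(\mathbf x,y_1,\cdot)+\{m(t)-y_1\}L(\mathbf x,y_2,\cdot)$$

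is minimized at every point of the hyperplane $\theta=t$. Both convex summands are therefore affine on that hyperplane.

A finite convex function that is constant along one line is constant along every parallel line (Rockafellar, 1970, Theorem 8.6). Subtracting the linear part, we obtain $L(\mathbf x,y_i,\boldsymbol\beta)=l_{y_i}(\theta)+\mathbf b_i^T\boldsymbol\gamma$. Since $(y_2-m)\mathbf b_1+(m-y_1)\mathbf b_2=\mathbf 0$ for an interval of values of $m$, both $\mathbf b_i$ vanish.

At all but countably many points of $U$,

$$(y_2-m)l_{y_1}'+(m-y_1)l_{y_2}'=0.$$

Taking one-sided limits gives this identity everywhere on $U$, for both left and right derivatives. The jumps of the two derivatives are nonnegative, so they vanish.

It follows that $l_y'(\theta)/\{m(\theta)-y\}$ has a common value $g(\theta)$ for all $y\ne m(\theta)$, and that $g$ is continuous. Thus $l_y-f_g(y,\cdot)$ is constant. Under a law with mean $m(t)$, the expected loss has derivative $\{m(\theta)-m(t)\}g(\theta)$, so $g\ge0$. Convexity gives the monotonicity in (3), which forces $g\equiv0$ if $g$ vanishes anywhere. □

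### B.2 Lemma 2

We include the usual proof of the matrix Kantorovich inequality.

**Lemma 2.** *If $1\le g/g_*\le R$ on $J$, then for every design*

$$\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}\preceq\frac{(1+R)^2}{4R}\,\mathbf I^{-1}=\cosh^2\!\big(\tfrac12\log R\big)\,\mathbf I^{-1}.$$

*Proof.* With $r=g/g_*$, we have $\mathbf H=E(\iota r\mathbf X\mathbf X^T)$ and $\boldsymbol\Omega=E(\iota r^2\mathbf X\mathbf X^T)$. Since $r^2\le(1+R)r-R$, it follows that $\boldsymbol\Omega\preceq(1+R)\mathbf H-R\mathbf I$. Put $\mathbf T=\mathbf I^{1/2}\mathbf H^{-1}\mathbf I^{1/2}$. Then

$$\mathbf I^{1/2}\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}\mathbf I^{1/2}\preceq(1+R)\mathbf T-R\mathbf T^2,$$

and every eigenvalue of the right side is at most $(1+R)^2/(4R)$. □

### B.3 Lemma 3

**Lemma 3.** *Let $g>0$, $\omega$ and $\kappa$ be smooth, with $\psi_g'>0$ on $\mathcal Y\times\mathbb R$, $0\le\omega\le g$ and $\kappa\ge0$. Then* (6) *is finite, convex, and smooth near the diagonal. At $(u,v)=(\theta,\theta)$,*

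$$\nabla\rho=(m-y)\begin{pmatrix}g-\omega\\ \omega\end{pmatrix},\qquad\nabla^2\rho=\begin{pmatrix}\psi_g'-2\psi_\omega'+T&\psi_\omega'-T\\ \psi_\omega'-T&T\end{pmatrix}, \tag{B.1}$$

*where $T=\kappa+(\psi_\omega')^2/\psi_g'$. If* (7) *holds, then*

$$\mathbf M=\operatorname{diag}\{m'(g-\omega),\ m'\omega\}. \tag{B.2}$$

*If also $0<\omega<g$ on $J$, then $\rho$ is a two-copy loss whose second copy has the sandwich covariance of $f_\omega$.*

*Proof.* Fix $y$, and write $f=f_g(y,\cdot)$ and $h=v-u$. Let $\Lambda(t,u,h)$ be the bracket in (6), and put $u_t=u+h\,\omega(t)/g(t)$. Then

$$\Lambda=f(u_t)-\{f(u_t)-f(t)-f'(t)(u_t-t)\}+\chi\{\kappa(t),h\}. \tag{B.3}$$

The subtracted term is nonnegative, and $u_t$ lies between $u$ and $v$. Hence $\rho\le\max\{f(u),f(v)\}+|h|$. Convexity holds because $\rho$ is a supremum of convex functions.

Next,

$$\partial_t\Lambda=\psi_g'(y,t)(u-t)+\psi_\omega'(y,t)h+O(h^2)$$

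locally, and $\partial_t^2\Lambda(\theta,\theta,0)=-f''(\theta)<0$. Choose $\eta>0$ so that $\partial_t^2\Lambda<0$ whenever $|t-\theta|$, $|u-\theta|$ and $|h|$ are at most $\eta$.

As $(u,h)\to(\theta,0)$, we have $u_t\to\theta$ and $\chi\to0$ uniformly in $t$, and $\Lambda(\theta,u,h)\to f(\theta)$. If $|t-\theta|\ge\eta$ and $|u_t-\theta|\le\eta/2$, the subtracted term in (B.3) is at least $(\eta^2/8)\min_{|z-\theta|\le\eta}f''(z)>0$. For $(u,h)$ near $(\theta,0)$, the supremum is therefore attained at a unique point $t(u,h)\in(\theta-\eta,\theta+\eta)$.

By the implicit function theorem, $t(u,h)$ is smooth, with $t(u,0)=u$ and $\partial_ht(u,0)=\psi_\omega'/\psi_g'$. In the coordinates $(u,h)$, the two partial derivatives of $\rho$ are $\psi_g(y,t)$ and $\psi_\omega(y,t)+\partial_h\chi$, evaluated at $t=t(u,h)$. Differentiating again at $h=0$ gives the Hessian entries $\psi_g'$, $\psi_\omega'$ and $T$. Returning to $(u,v)$ yields (B.1).

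Under model (1), $\psi_g'$ and $\psi_\omega'$ have conditional means $m'g$ and $m'\omega$. By (7), $T$ also has conditional mean $m'\omega$, which proves (B.2). The last assertion follows because the gradient has mean zero and the expected Hessian is block diagonal. □

### B.4 Lemma 4

**Lemma 4.** *For a binary response, a positive smooth $\omega$ is liftable if and only if some smooth $g\in\mathcal C$ satisfies $\psi_g'(y,\cdot)\ge D_y$ for $y=0,1$.*

*Proof.* Suppose that such a $g$ exists. Since $\psi_g(0,\cdot)>0>\psi_g(1,\cdot)$, the integrals in (10) are at most $\psi_g(0,0)$ and $-\psi_g(1,0)$. Also,

$$\frac{(1-m)D_0+mD_1}{g_*}\le\frac{m'g}{g_*}=m(1-m)g.$$

The right side is bounded, because (3) bounds $mg$ on $(-\infty,0]$ and $(1-m)g$ on $[0,\infty)$.

Conversely, assume (10). Take a smooth $\xi:\mathbb R\to[0,1]$ that is zero on $(-\infty,-1]$ and one on $[0,\infty)$. For $C>0$, let

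$$g^+(\theta)=\frac{C+\int_\theta^\infty\xi D_1}{1-m(\theta)},\qquad g^-(\theta)=\frac{C+\int_{-\infty}^\theta(1-\xi)D_0}{m(\theta)}.$$

Since $g_*=[\log\{m/(1-m)\}]'$,

$$\psi_{g^+}'(1,\cdot)=\xi D_1,\qquad\psi_{g^+}'(0,\cdot)\ge\frac m{1-m}(Cg_*-\xi D_1).$$

The last expression is at least $\xi D_0$ if $Cmg_*\ge\xi\{(1-m)D_0+mD_1\}$. This holds for large $C$ by (10), since $m\ge m(-1)$ on the support of $\xi$. Symmetrically, $\psi_{g^-}'(y,\cdot)\ge(1-\xi)D_y$ for both $y$. Take $g=g^++g^-$. □

## APPENDIX C. PROOF OF THEOREM 1

*Attainment.* Let $g_t(\theta)$ be the expression under the supremum in (5). Since $A/B$ is nondecreasing, $Ag_t$ is nondecreasing and $Bg_t$ is nonincreasing. The ratio $g_t(\theta)/g_*(\theta)$ equals $e^{P(t)-P(\theta)}$ for $t\le\theta$ and $e^{N(\theta)-N(t)}$ for $t\ge\theta$. Therefore

$$1\le g^\circ/g_*\le e^{\Delta_1}\quad\text{on }J.$$

Both monotonicity properties pass to the supremum. Together they make $g^\circ$ finite, positive and locally Lipschitz on $\mathbb R$. Thus $g^\circ\in\mathcal C$, and Lemma 2 gives a guaranteed efficiency of at least $\operatorname{sech}^2(\Delta_1/2)$.

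By (3), almost everywhere

$$(\log g^\circ)'=-(\log A)'+\tau\{\log(A/B)\}'$$

for a measurable $\tau$ with values in $[0,1]$. Replace $\tau$ by a smooth $\tilde\tau$ with values in $(0,1)$ and $\int|\tau-\tilde\tau|\{\log(A/B)\}'\le\varepsilon$. Integration gives a smooth multiplier $g$ with $\psi_g'>0$ and $|\log(g/g^\circ)|\le\varepsilon$. By Lemma 2, applied after rescaling, such multipliers approach the stated value.

*Upper bound.* Apply Lemma 1. If some $g_{\mathbf x}$ is zero, take a design on $p+1$ linearly independent points including $\mathbf x$, with all slopes zero and the intercept in $J$. Then $\mathbf H$ is singular and $\operatorname{Eff}(L)=0$. We may therefore assume that every $g_{\mathbf x}$ belongs to $\mathcal C$.

Let $\mathbf x_\pm=(1,\pm1,0,\ldots,0)^T$ and $\phi_\pm=\log(g_{\mathbf x_\pm}/g_*)$. Given $\theta_\pm\in J$, choose $\boldsymbol\beta_0$ with $\mathbf x_\pm^T\boldsymbol\beta_0=\theta_\pm$ and $\beta_{0,j}=0$ for $j\ge2$. Put $r_\pm=\exp\{\phi_\pm(\theta_\pm)\}$.

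Give $\mathbf x_\pm$ the mass $\varepsilon/\{\iota(\theta_\pm)r_\pm\}$. Spread the remaining mass equally over $p$ linearly independent points with $X_1=0$. Their linear predictor is $(\theta_++\theta_-)/2\in J$.

The diagonal entries of $\mathbf H$, $\boldsymbol\Omega$ and $\mathbf I$ that correspond to $X_1$ are

$$2\varepsilon,\qquad\varepsilon(r_++r_-),\qquad\varepsilon(r_+^{-1}+r_-^{-1}).$$

The other entries in that row are $O(\varepsilon)$, and the complementary blocks have positive definite limits as $\varepsilon\to0$. By block inversion, the ratio in (4) for the coefficient of $X_1$ tends to

$$\frac4{(r_++r_-)(r_+^{-1}+r_-^{-1})}=\operatorname{sech}^2\frac{\phi_+(\theta_+)-\phi_-(\theta_-)}2.$$

Hence $\operatorname{Eff}(L)\le\operatorname{sech}^2(d/2)$, where $d=\sup_{\theta_\pm\in J}|\phi_+(\theta_+)-\phi_-(\theta_-)|$.

By (3), both $P+\phi_\pm$ are nondecreasing. For $\theta_1\le\theta_2$ in $J$, this gives

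$$2\{P(\theta_1)-P(\theta_2)\}\le\{\phi_+(\theta_2)-\phi_-(\theta_1)\}+\{\phi_-(\theta_2)-\phi_+(\theta_1)\}\le2d.$$

Since both $N-\phi_\pm$ are nondecreasing, the same bound holds for $N$. Thus $d\ge\Delta_1$. □

## APPENDIX D. PROOF OF THEOREM 2

We solve the oracle subproblem and then verify the optimality conditions, following the scheme of Jiang and Zhang (2013). Write $\mathbb P_n$ for the sample average.

*Step 1: derivative bounds.* Under (8), $\rho(y,u,v)=-Kyu+\Gamma(u,h,yh)$, where $h=v-u$ and

$$\Gamma(u,h,z)=\sup_t\Big[K\int_0^tm+Km(t)(u-t)+\omega(t)\{m(t)h-z\}+\chi\{\kappa(t),h\}\Big].$$

Since $\omega$ has compact support, the last two terms are bounded by $C(|h|+|z|)$ uniformly in $t$. The localization and implicit function argument of Lemma 3 therefore shows that $\Gamma$ is smooth near the compact set $J\times\{0\}\times\{0\}$.

Consequently there is $\eta>0$ such that the derivatives of $\rho(y,\cdot)$ of order $l=1,2,3$ are bounded by $C(1+|y|)^l$ whenever

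$$\theta\in J,\qquad|u-\theta|+|v-\theta|\le\eta/(1+|y|). \tag{D.1}$$

*Step 2: a uniform expansion.* Set all coordinates with $j>s$ to zero. Let $\mathbf Z=\mathbf S^{-1/2}\mathbf X^{(\mathrm I)}$, so that $\|\mathbf Z\|\le C\sqrt s$. Parametrize the two copies as $\boldsymbol\beta_0^{(\mathrm I)}+\mathbf S^{-1/2}\boldsymbol\delta_l$, $l=1,2$. Let $\mathbf U(\boldsymbol\delta)$ be the gradient of the unpenalized criterion in $\boldsymbol\delta=(\boldsymbol\delta_1^T,\boldsymbol\delta_2^T)^T$.

By (B.1), $\mathbf U(\mathbf 0)$ has mean zero and norm $O_P(\sqrt{s/n})$. By (B.2), the expected Hessian at zero is

$$\mathcal H=\operatorname{diag}\big[E\{m'(K-g_*)\mathbf Z\mathbf Z^T\},\ \mathbf S^{-1/2}\mathbf I_n\mathbf S^{-1/2}\big].$$

Its eigenvalues are bounded away from zero because $J$ is compact. The expected squared Frobenius distance between the sample Hessian at zero and $\mathcal H$ is at most $Cs^2/n$. In the same way, $\|\mathbb P_n\mathbf Z\mathbf Z^T\|=O_P(1)$.

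Fix $C_1$ and consider the ball $\|\boldsymbol\delta\|\le C_1\sqrt{s/n}$. On this ball $\max_i|\mathbf Z_i^T\boldsymbol\delta_l|=O(s/\sqrt n)$, while $\max_i|Y_i|=O_P(\log n)$. Thus (D.1) holds for all observations with probability tending to one. Taylor's theorem gives, uniformly on the ball,

$$\|\mathbf U(\boldsymbol\delta)-\mathbf U(\mathbf 0)-\mathcal H\boldsymbol\delta\|\le O_P\Big(\frac s{\sqrt n}\Big)\|\boldsymbol\delta\|+O_P(\sqrt s\log^3n)\|\boldsymbol\delta\|^2=o_P(n^{-1/2}). \tag{D.2}$$

*Step 3: the oracle subproblem.* As a function of $\boldsymbol\delta$, the penalty has Lipschitz constant at most $C\lambda_nw^{(\mathrm I)}_{\max}\sqrt s=O_P(\sqrt{s/n})$. By (D.2), on the boundary of the ball the criterion exceeds its value at zero by at least

$$c\|\boldsymbol\delta\|^2-\big\{O_P(\sqrt{s/n})+o_P(n^{-1/2})\big\}\|\boldsymbol\delta\|.$$

Here $c>0$ and the $O_P$ term do not depend on $C_1$. For large $C_1$, this is positive with limiting probability arbitrarily close to one. By convexity, oracle minimizers then exist and all lie inside the ball. Hence $\|\widehat{\boldsymbol\delta}\|=O_P(\sqrt{s/n})$, and Conditions 2 and 4 give the correct signs for $1\le j\le s$.

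*Step 4: the irrelevant coordinates.* At an oracle minimizer, the partial derivatives of the unpenalized criterion in $\alpha_j$ and $\beta_j$, $j>s$, are bounded in absolute value by

$$\max_{j>s}\|\mathbb P_nX_j\nabla\rho(Y,\theta,\theta)\|+C\,\mathbb P_n\big\{(1+|Y|)^2(|\mathbf Z^T\widehat{\boldsymbol\delta}_1|+|\mathbf Z^T\widehat{\boldsymbol\delta}_2|)\big\}.$$

The first term is $O_P(\sqrt{\log p/n})$, by Bernstein's inequality and a union bound. The second is $O_P(\sqrt{s/n})$, by the Cauchy–Schwarz inequality. With probability tending to one, the sum is strictly smaller than $\lambda_nw^{(\mathrm{II})}_{\min}$.

On that event, the subgradient inequality shows that the oracle minimizer minimizes (9) globally. It also shows that every point with a nonzero coordinate $j>s$ has a strictly larger criterion. The global minimizers are therefore exactly the oracle minimizers, which proves part (1).

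*Step 5: normality.* Stationarity in $\boldsymbol\delta_2$ and (D.2) give

$$\mathbf S^{-1/2}\big[\mathbf I_n(\widehat{\boldsymbol\beta}^{(\mathrm I)}-\boldsymbol\beta_0^{(\mathrm I)})+\lambda_n\mathbf W\operatorname{sign}(\boldsymbol\beta_0^{(\mathrm I)})\big]=\mathbb P_n\{(Y-m)g_*\mathbf Z\}+o_P(n^{-1/2}).$$

Multiply by $\sqrt n$ and by $\mathbf c_n^T\mathbf I_n^{-1/2}\mathbf S^{1/2}$. This row vector has bounded norm, since $\mathbf I_n\succeq(\min_J\iota)\mathbf S$. The resulting summands have mean zero, variance one and fourth moment $O(s^2)$. As $s^2/n\to0$, Lyapunov's theorem proves part (2). □

## APPENDIX E. PROOFS OF THEOREM 3 AND COROLLARY 1

### E.1 Proof of Theorem 3

Write $\pi_0=1-m$ and $\pi_1=m$, so that $D_y=\pi_y\psi_\omega'(y,\cdot)^2/(m'\omega)$.

*Step 1: construction.* Let $\omega$ be liftable. Take $g_0$ from Lemma 4 and put $g=2g_0+1$. Then $\psi_g'(y,\cdot)>2D_y$, and

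$$E\Big\{\frac{(\psi_\omega')^2}{\psi_g'}\,\Big|\,\theta\Big\}=m'\omega\sum_{y=0}^1\frac{D_y}{\psi_g'(y,\theta)}<m'\omega.$$

Thus (7) is smooth and positive. By the Cauchy–Schwarz inequality,

$$(m'\omega)^2\le E\{(\psi_\omega')^2/\psi_g'\mid\theta\}\,m'g<m'\omega\cdot m'g,$$

so $\omega<g$. Lemma 3 now gives a two-copy loss with the sandwich covariance of $f_\omega$. Further copies can be added, each with a separate loss of multiplier $1$, without changing this covariance. With Lemma 2, this proves the lower bound in part (1) and the sufficiency in part (2).

*Step 2: what convexity implies.* Let $\rho$ be any $k$-copy loss. Fisher consistency gives

$$\nabla\rho(y,\theta\mathbf 1)=\{m(\theta)-y\}\mathbf v(\theta)$$

for a smooth $\mathbf v:\mathbb R\to\mathbb R^k$. For $\mathbf c\in\mathbb R^k$, put

$$\omega_{\mathbf c}=\mathbf c^T\mathbf v,\qquad r_{\mathbf c}=\omega_{\mathbf c}/g_*,\qquad\mathbf G(\theta)=\mathbf M(\theta)/\iota(\theta).$$

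Differentiation along the diagonal gives

$$\mathbf c^T\nabla^2\rho(y,\theta\mathbf 1)\mathbf 1=\psi_{\omega_{\mathbf c}}'(y,\theta),\qquad\mathbf G\mathbf 1=\mathbf v/g_*.$$

In particular, $g=\omega_{\mathbf 1}$ is positive, smooth and in $\mathcal C$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $\nabla^2\rho(y,\theta\mathbf 1)$, together with $\pi_y\nabla^2\rho(y,\theta\mathbf 1)\preceq\mathbf M(\theta)$, yields

$$\pi_y\,\psi_{\omega_{\mathbf c}}'(y,\theta)^2\le\iota(\theta)\;\mathbf c^T\mathbf G(\theta)\mathbf c\;\psi_g'(y,\theta). \tag{E.1}$$

*Step 3: test designs.* Let $\mu$ be a finitely supported probability measure on $\mathbb R$. Let $\mathcal T$ be a finite set with at least two points that contains its support. Take $X_1$ uniform on $\mathcal T$, let $\theta=X_1$, and set

$$X_2=\pm\big\{\mu(\{X_1\})/\iota(X_1)\big\}^{1/2}$$

with an independent symmetric sign. Any further covariates are independent symmetric signs.

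By symmetry, the $k$ coefficients of $X_2$ form a separate block in the expected Hessian and in the score covariance. These blocks are $|\mathcal T|^{-1}\mathbf G_\mu$ and $|\mathcal T|^{-1}\int\mathbf v\mathbf v^Tg_*^{-2}\,d\mu$, where $\mathbf G_\mu=\int\mathbf G\,d\mu$. The Fisher information for the coefficient of $X_2$ is $|\mathcal T|^{-1}$.

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^k$, and put $\mathbf c_\mu=\mathbf G_\mu^{-1}\mathbf e$. The reported coefficient has sandwich variance $|\mathcal T|\int r_{\mathbf c_\mu}^2\,d\mu$. Therefore

$$\int r_{\mathbf c_\mu}\,d\mu=\mathbf c_\mu^T\mathbf G_\mu\mathbf 1=1,\qquad\int r_{\mathbf c_\mu}^2\,d\mu\le\frac1{\operatorname{Eff}(\rho)}. \tag{E.2}$$

*Step 4: one combination for all designs.* Suppose that $\operatorname{Eff}(\rho)>0$. By (E.2), we can write $\operatorname{Eff}(\rho)=4R/(1+R)^2$ with $R\ge1$. We must show that $\Delta_2\le\log R$.

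Fix $0<\eta<1$ and let $C_0=\mathbf e^T\mathbf G(0)^{-1}\mathbf e$. Define

$$\Phi_\theta(\mathbf c)=\{r_{\mathbf c}(\theta)-1\}\{r_{\mathbf c}(\theta)-R\}+\eta^2\,\mathbf c^T\mathbf G(\theta)\mathbf c,$$

$$\mathcal K=\{\mathbf c:\mathbf c^T\mathbf G(0)\mathbf c\le4C_0/\eta^2\}.$$

Each $\Phi_\theta$ is convex and at least $-(R-1)^2/4$. The set $\mathcal K$ is compact and convex.

Given $\mu$, let $\tilde\mu=(1-\eta)\mu+\eta\delta_0$, where $\delta_0$ is the point mass at zero. Put $\mathbf c=\{2R/(1+R)\}\mathbf c_{\tilde\mu}$. By (E.2),

$$\int(r_{\mathbf c}-1)(r_{\mathbf c}-R)\,d\tilde\mu\le R-2R+R=0.$$

Since $\mathbf G_{\tilde\mu}\succeq\eta\mathbf G(0)$,

$$\eta\,\mathbf c^T\mathbf G(0)\mathbf c\le\mathbf c^T\mathbf G_{\tilde\mu}\mathbf c\le4\,\mathbf e^T\mathbf G_{\tilde\mu}^{-1}\mathbf e\le4C_0/\eta.$$

Hence $\mathbf c\in\mathcal K$ and $\int\Phi_\theta(\mathbf c)\,d\tilde\mu\le4C_0\eta$. Removing the added point mass gives

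$$\int\Phi_\theta(\mathbf c)\,d\mu\le\varepsilon_\eta:=\frac{\eta\{4C_0+(R-1)^2/4\}}{1-\eta}.$$

Now restrict $\mu$ to a fixed finite set. The integral is continuous, convex in $\mathbf c$ and linear in $\mu$, and both variables range over compact convex sets. The minimum over $\mathbf c$ and the maximum over $\mu$ can therefore be interchanged (Sion, 1958). So the closed sets $\{\mathbf c\in\mathcal K:\Phi_\theta(\mathbf c)\le\varepsilon_\eta\}$, $\theta\in\mathbb R$, have the finite intersection property. By compactness, one vector $\mathbf c$ lies in all of them.

For this vector and every $\theta$,

$$1-\sqrt{\varepsilon_\eta}\le r_{\mathbf c}(\theta)\le R+\sqrt{\varepsilon_\eta},\qquad\mathbf c^T\mathbf G(\theta)\mathbf c\le\frac{\varepsilon_\eta+(R-1)^2/4}{\eta^2}.$$

When $\varepsilon_\eta<1$, the multiplier $\omega_{\mathbf c}$ is positive and $\iota\le Cm'\omega_{\mathbf c}$. By (E.1), its demands satisfy $D_y\le C\psi_g'(y,\cdot)$, so it is liftable by Lemma 4. Thus

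$$\Delta_2\le\log\frac{R+\sqrt{\varepsilon_\eta}}{1-\sqrt{\varepsilon_\eta}}.$$

Letting $\eta\to0$ completes the proof of part (1).

*Step 5: exact efficiency.* Suppose that $\operatorname{Eff}(\rho)=1$. By (E.2), $r_{\mathbf c_\mu}=1$ on the support of every $\mu$. Fix $\theta$, and take $\mu=\frac12\delta_0+\frac14\delta_\theta+\frac14\delta_{\theta+\eta}$. As $\eta\to0$,

$$\mathbf c_\mu\to\mathbf c=\bar{\mathbf G}^{-1}\mathbf e,\qquad\bar{\mathbf G}=\{\mathbf G(0)+\mathbf G(\theta)\}/2.$$

The function $\omega_{\mathbf c_\mu}-g_*$ vanishes at $\theta$ and $\theta+\eta$. Rolle's theorem and passage to the limit give $\omega_{\mathbf c}(\theta)=g_*(\theta)$ and $\omega_{\mathbf c}'(\theta)=g_*'(\theta)$. Moreover,

$$\mathbf c^T\mathbf G(\theta)\mathbf c\le2\,\mathbf e^T\bar{\mathbf G}^{-1}\mathbf e\le4C_0.$$

By (E.1), the demands of $g_*$ satisfy $D_y(\theta)\le4C_0\psi_g'(y,\theta)$. Neither $C_0$ nor $g$ depends on the chosen $\theta$, so $g_*$ is liftable by Lemma 4. □

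### E.2 Proof of Corollary 1

Suppose that $\Delta_2<\infty$. Then some liftable $\omega$ is bounded above and below by positive multiples of $g_*$, and hence of $m'$. The second condition in (10) gives

$$\{(m\omega)'\}^2+[\{(1-m)\omega\}']^2\le Cm'\omega g_*\le C\omega^3.$$

The two derivatives on the left sum to $\omega'$, so $|\omega'|\le C\omega^{3/2}$. Thus $\omega^{-1/2}$ is Lipschitz on $\mathbb R$, and $m'(\theta)\ge c/(1+\theta^2)$ for some $c>0$. This contradicts the hypothesis. Hence $\Delta_2=\infty$, and Steps 2–4 above give $\operatorname{Eff}(\rho)=0$ for every $k\ge1$. □

## REFERENCES

Auer, P., Herbster, M., and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Adv. Neural Inf. Process. Syst.* **8** 316–322.

Azagra, D. and Mudarra, C. (2017). Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proc. London Math. Soc.* **114** 133–158.

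Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** 428–434.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62** 121–128.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. *arXiv:2403.16688.*

Jiang, Y. and Zhang, C. M. (2013). High-dimensional regression and classification under a class of convex loss functions. *Stat. Interface* **6** 285–299.

Lin, X., Yin, Y., and Liu, T. (2026). Fenchel-Young estimators of perturbed utility models. *arXiv:2602.21376.*

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45** 866–896.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* **78** 287–304.

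McCullagh, P. (1983). Quasi-likelihood functions. *Ann. Statist.* **11** 59–67.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* **76** 103–106.

Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *J. Machine Learning Res.* **11** 2387–2422.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* **66** 783–801.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Taheri, H., Pedarsani, R., and Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics.*

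Zhang, C. M., Jiang, Y., and Chai, Y. (2010). Penalized Bregman divergence for large-dimensional regression and classification. *Biometrika* **97** 551–566.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
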